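# How Much Training Does In-Context Learning Need to Survive Recursive Pretraining?

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a model be trained if all its tasks come from its predecessor? For softmax attention on linear–quadratic tasks, Anonymous (2026) proved that training times $Ar^\gamma$ lose the quadratic component when $\gamma\le3$ and keep it when $\gamma>3$ and $A$ is large. We strengthen this to a threshold for the clean risk, with an asymptotically exact constant, for general schedules and isotropic task laws. Each law has an explicit finite capacity $\mathcal C$. For long training times $T_r$, the risk stays near zero until $\sum_rT_r^{-1/3}$ reaches $\mathcal C$, and under slowly growing schedules it then jumps to an explicit floor. Every super-cubic exponent exhibits three phases, including one in which the task structure vanishes but the risk still tends to zero. Finally, the cubic barrier can be broken. With suitably chosen finite generation contexts, the critical exponent for inheriting the quadratic component is exactly $2$ in every dimension.

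## 1 Introduction

A model capable of in-context learning (ICL) solves new tasks from the examples in its prompt (Brown et al., 2020). This ability is acquired from a distribution of tasks, which may itself have been produced by earlier models. Such feedback is known to degrade generative models (Shumailov et al., 2024).

Anonymous (2026) introduced a tractable version of this loop for ICL. Generation $r$ is trained from scratch for time $T_r$, produces the tasks for generation $r+1$, and is tested on the original tasks. Their Theorem 4 treats linear–quadratic tasks, population contexts and $T_r=Ar^\gamma$. The quadratic energy vanishes if $\gamma\le3$. If $\gamma>3$ and $A$ is large enough, that energy persists and the clean risk tends to zero.

As their Appendix D notes, the argument gives no lower bound on the risk for growing schedules. It also leaves open small $A$, other task laws, and finite generation contexts over infinitely many generations. Our question is:

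*What is the exact training cost of keeping in-context learning alive?*

We use their architecture, initialization and gradient flow, and we apply no correction to the generated labels. Our starting point is that attention sharpens at a speed set by the variance of the task spectrum. Population generation eventually exhausts this variance, whereas sampling a finite context replenishes it. Our contributions are the following.

- **An exact capacity.** For every isotropic law with at least two harmonic degrees, we find the critical value $\mathcal C$ of $\sum_rT_r^{-1/3}$ and the risk after collapse. In the limit of small error, $N$ accurate generations cost $N^4/\mathcal C^3$ in total (Theorem 1 and Corollary 4.1).
- **Three phases.** For $0<\gamma\le3$, the risk converges to a positive floor. For every $\gamma>3$, collapse, retention and a critical phase all occur. Thus the large-$A$ hypothesis cannot be dropped, and loss of the quadratic energy does not imply loss of ICL (Theorem 2).
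- **A quadratic threshold.** With finite generation contexts, every exponent $\gamma>2$ allows preservation and vanishing risk over infinitely many generations. For $\gamma\le2$, no choice of context lengths transmits the quadratic component (Theorem 3).

## 2 Related work

**In-context learning.** Zhang et al. (2024) analyze gradient flow for linear attention. Collins et al. (2024) show that softmax attention learns a window adapted to its tasks. Le et al. (2026) prove that the attention scale grows as $t^{1/4}$ in a threshold-estimation model. These works concern one generation. The closest work is Anonymous (2026), who obtain growth of order $t^{1/3}$ when both of two components have energy bounded below. We take from them the reduction to two scalar parameters, the comparison with the optimal gain, and the recursion for energy ratios. Our estimates also hold when the energy ratio tends to zero and when infinitely many components are present. Their Theorem 5 takes a different route, changing the generator to a signed combination calibrated to two known components.

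**Model collapse.** Collapse can be prevented by keeping real data (Gerstgrasser et al., 2024; Fu et al., 2025) or by increasing sample sizes quickly enough (Xu et al., 2025; Ott, 2026). The view of recursive training as a spectral filter appears in Mobahi et al. (2020) for self-distillation and in Khelifa et al. (2026) for diffusion models. Here the filter is produced by finite-time training of attention on the previous output, and this feedback determines the capacity. Luo et al. (2026) observe that injected noise can prevent covariance collapse. In Theorem 3 the noise comes only from sampling the context, and it helps by accelerating the successor's optimization.

## 3 Preliminaries

**Attention model and risk.** Let $d\ge2$ and let $\nu$ be the uniform probability measure on $\mathbb S^{d-1}$. For $\theta=(Q,K,u,c)\in\mathbb R^{d\times d}\times\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R$, the population-context predictor and its loss on a task law $P$ are

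$$F_\theta(f,x)=c\,\frac{\int f(z)e^{(Qx)^\top(Kz+uf(z))}d\nu(z)}{\int e^{(Qx)^\top(Kz+uf(z))}d\nu(z)},\qquad L_P(\theta)=\tfrac12\mathbb E_{f\sim P}\|F_\theta(f,\cdot)-f\|^2. \tag{1}$$

Function norms are in $L^2(\nu)$. The *energy* of $P$ is $\mathbb E\|f\|^2$.

**Recursive pretraining.** Generation $r$ runs full-parameter gradient flow on $L_{P_{r-1}}$ from $(I,I,0,0)$ for time $T_r>0$, ending at $\theta_r$. Its *clean risk* is $R_r=2L_{P_0}(\theta_r)$.

In *population generation*, a task $f_{r-1}\sim P_{r-1}$ has the child $F_{\theta_r}(f_{r-1},\cdot)$. In *finite-seed generation*, the child is formed with $\nu$ replaced by the empirical measure of $m_r\ge2$ independent uniform seed points, drawn afresh for each task. In both cases all children are divided by one constant to restore unit energy. This gives $f_r\sim P_r$.

**Task spectra.** Let $\Pi_\ell$ project onto the spherical harmonics of degree $\ell$. They have Laplace eigenvalue $\mu_\ell=\ell(\ell+d-2)$ and dimension $N_\ell\asymp(1+\ell)^{d-2}$. We use the following standard facts (Dai and Xu, 2013).

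- For an orthonormal basis of degree $\ell$, $N_\ell^{-1}\sum_aY_{\ell a}(x)Y_{\ell a}(z)=G_\ell(x^\top z)$, where $G_\ell$ is a polynomial.
- On $[-1,1]$, $|G_\ell|\le G_\ell(1)=1$ and $|G_\ell'|\le G_\ell'(1)=\mu_\ell/(d-1)$.
- A kernel $\phi(x^\top z)$ multiplies degree $\ell$ by $\int\phi(x^\top z)G_\ell(x^\top z)d\nu(z)$ (Funk–Hecke).

Call a law *isotropic* if it has unit energy, is supported on a uniformly bounded set of continuous functions, and is invariant under $f\mapsto f\circ O$ for all orthogonal $O$. Its *spectrum* is the probability vector $v_\ell=\mathbb E\|\Pi_\ell f\|^2$. It satisfies $\mathbb Ef(x)f(z)=\sum_\ell v_\ell G_\ell(x^\top z)$ (Schoenberg, 1942).

**Scalar dynamics.** Let $\mathcal K_\beta$ have kernel $e^{\beta x^\top z}/Z(\beta)$, where $Z(\beta)=\int e^{\beta x^\top z}d\nu(z)$. Its eigenvalues are the modified Bessel ratios $\lambda_\ell(\beta)=I_{\ell+d/2-1}(\beta)/I_{d/2-1}(\beta)$.

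For an isotropic law, the loss is smooth and invariant under the isometries $(Q,K,u)\mapsto(OQO^\top,OKO^\top,Ou)$. The flow stays in their fixed set, where $Q,K$ are scalar matrices and $u=0$. There the loss depends on $Q,K$ only through their product. Hence $Q=K=\sqrt\beta I$, the predictor is $c\,\mathcal K_\beta f$, and

$$L=\tfrac12\sum_\ell v_\ell(1-c\lambda_\ell(\beta))^2,\qquad \dot c=-\partial_cL,\qquad \dot\beta=-\frac{2\beta}{d}\partial_\beta L, \tag{2}$$

starting from $(\beta,c)=(1,0)$. This extends the reduction in Lemma C.2 of Anonymous (2026). Both generation rules preserve isotropy. We write $(\beta_r,c_r)$ for the trained parameters and $w^{(r)}$ for the spectrum of $P_r$.

## 4 Main Results

### 4.1 The Capacity of a Task Law

**Assumption 4.1** (Isotropic tasks). The law $P_0$ is isotropic, and its spectrum $w$ has at least two nonzero entries.

Let $k<k'$ be the two lowest degrees present. Put $\Delta=\mu_{k'}-\mu_k$ and $p_r=w^{(r)}_{k'}$. The linear–quadratic law of Anonymous (2026) has $w_1=1-p_0$, $w_2=p_0$ and $\Delta=d+1$.

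For a spectrum $v$, let $V(v)$ be the variance of $\mu_\ell$ when $\ell\sim v$. Define the heat-filtered spectrum $w[s]$ and the *capacity* $\mathcal C$ by

$$w[s]_\ell=\frac{w_\ell e^{-s\mu_\ell}}{\sum_jw_je^{-s\mu_j}},\qquad \Phi(s)=\int_0^s\Big(\frac{3V(w[t])}{2d}\Big)^{1/3}dt,\qquad \mathcal C=\Phi(\infty). \tag{3}$$

To describe the collapsed model, set $\beta_*=1$ if $k=0$. If $k\ge1$, let $\beta_*>1$ solve

$$d\int_1^{\beta}\frac{\lambda_k(t)}{t\lambda_k'(t)}\,dt=\frac1{\lambda_k(\beta)^2}. \tag{4}$$

By Lemma A.1, the left side increases from $0$ to $\infty$ and the right side decreases, so there is exactly one solution. Put

$$R_*=\sum_\ell w_\ell\Big(1-\frac{\lambda_\ell(\beta_*)}{\lambda_k(\beta_*)}\Big)^2>0,\qquad q_*=\Big(\frac{\lambda_k(\beta_*)}{\lambda_{k'}(\beta_*)}\Big)^2>1,\qquad \sigma_r=\sum_{j\le r}T_j^{-1/3}.$$

**Theorem 1** (Exact capacity). *Under Assumption 4.1 and population generation, $0<\mathcal C<\infty$, and no schedule with $\sigma_\infty=\infty$ has $R_r\to0$. For every $\delta\in(0,\mathcal C)$ and $q\in[1,q_*)$, there is $T_*<\infty$ such that every schedule with $\inf_rT_r\ge T_*$ satisfies:*

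1. *If $\sigma_r\le\mathcal C-\delta$, then $R_r\le\delta$ and $\|w^{(r)}-w[\Phi^{-1}(\sigma_r)]\|_1\le\delta$. If $\sigma_\infty\le\mathcal C-\delta$, then $\inf_rp_r>0$ and $R_r\to0$.*
2. *The generations whose risk is not close to $R_*$ obey*
$$\sum_{r:\ |R_r-R_*|>\delta}T_r^{-1/3}\le\mathcal C+\delta.$$
3. *If $T_{j+1}\le qT_j$ for all $j$, then $|R_r-R_*|\le\delta$ whenever $\sigma_r\ge\mathcal C+\delta$.*

No differentiability of the tasks is assumed, and $V(w)$ may be infinite. For linear–quadratic tasks, $p=w[s]_2$ satisfies $p'=-\Delta p(1-p)$ and $V=\Delta^2p(1-p)$. Therefore

$$\mathcal C=\Big(\frac{3}{2d(d+1)}\Big)^{1/3}\int_0^{p_0}\frac{dp}{(p(1-p))^{2/3}}.$$

**Corollary 4.1** (Lifetime and total training time). *In the setting of Theorem 1:*

1. *If $T_r\equiv T$ and $0<\epsilon<R_*$, the first generation with $R_r>\epsilon$ has index $(\mathcal C+o(1))T^{1/3}$ as $T\to\infty$.*
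2. *Fix $\delta\in(0,\mathcal C)$ and then a sufficiently small $\epsilon>0$. Every schedule with $R_1,\dots,R_N\le\epsilon$ has $\sum_{r\le N}T_r\ge N^4/(\mathcal C+\delta)^3$. For large $N$, a constant schedule achieves this accuracy with total time $N^4/(\mathcal C-\delta)^3$.*

### 4.2 Three Phases of Polynomial Schedules

Theorem 1 identifies the constant when all training times are long. For polynomial schedules we can classify the limit at every amplitude.

**Theorem 2** (Phase diagram). *Under Assumption 4.1 and population generation, let $T_r=Ar^\gamma$ with $A,\gamma>0$. Exactly one of the following holds.*

- ***Collapse:*** *$R_r\to R_*$ and $p_r/p_{r-1}\to1/q_*$.*
- ***Retention:*** *$R_r\to0$ and $\inf_rp_r>0$.*
- ***Critical phase:*** *$R_r\to0$, $p_r\asymp r^{3-\gamma}\to0$ and $\beta_r\sim\Delta r/(\gamma-3)$.*

*Moreover:*

1. *If $\gamma\le3$, collapse occurs for every $A$.*
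2. *If $\gamma>3$, there are $0<A_-\le A_+<\infty$ with collapse for $A<A_-$, retention for $A>A_+$, and the critical phase at both $A_-$ and $A_+$. As $\gamma\downarrow3$,*
$$A_\pm\sim\frac{27}{\mathcal C^3(\gamma-3)^3}.$$
3. *In the critical phase, if $\sum_\ell w_\ell\mu_\ell^2<\infty$, then*
$$r^2R_r\to\frac{(\gamma-3)^2}{4\Delta^2}\sum_\ell w_\ell(\mu_\ell-\mu_k)^2.$$

For linear–quadratic tasks, the critical risk is asymptotic to $p_0(\gamma-3)^2/(4r^2)$ in every dimension. The training tasks become linear in the limit, yet their vanishing quadratic part suffices for learning the original tasks.

### 4.3 Finite Seeds Lower the Threshold from Three to Two

With finite seeds, part of the energy in degree $k'$ is sampling noise. We measure the part that comes from the original task by the *inherited energy*

$$\widehat p_r=\mathbb E\big\|\Pi_{k'}\mathbb E[f_r\mid f_0]\big\|^2\le p_r.$$

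Under population generation, $\widehat p_r=p_r$.

**Theorem 3** (Quadratic threshold). *Under Assumption 4.1 and finite-seed generation:*

1. *If $\sum_rT_r^{-1/2}=\infty$, then $\widehat p_r\to0$ for every sequence of seed lengths. This covers $T_r=Ar^\gamma$ for all $\gamma\le2$.*
2. *Suppose $w_1>0$, and fix $\gamma>2$ and $\delta\in(0,1/2]$. There are explicit seed lengths $m_r=O(r^{\gamma(d-1)/4})$ and a constant $A_0$ such that every schedule with $T_r\ge A_0r^\gamma$ satisfies*
$$\inf_r\widehat p_r\ge(1-\delta)p_0,\qquad \sup_r\|w^{(r)}-w\|_1\le\delta,\qquad R_r\to0.$$

For $2<\gamma\le3$ and large $A$, the same training schedule therefore gives $R_r\to R_*$ with infinite seeds and $R_r\to0$ with finite seeds.

**Remark 4.1.** Here is the mechanism behind the exponent. A seed of length $b^{(d-1)/2}$ deposits energy of order at least $1/b$ in degrees with $\mu_\ell\asymp b$. This adds order $b$ to the spectral variance, which cuts the time needed to cross the scale $\beta\asymp b$ from $b^3$ to $b^2$. Each model starts from $\beta=1$ and must cross all smaller scales too. Our seed lengths therefore revisit each scale before its deposited energy has decayed.

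## 5 Discussion and Conclusion

Under population generation, survival is decided by comparing $\sum_rT_r^{-1/3}$ with one functional of the original spectrum. Finite seeds lower the critical exponent because their noise gives the next model a reason to sharpen its attention.

All our results use one attention layer, gradient flow, exact normalization, and population contexts for training and evaluation. We do not treat SGD. We have not shown that $A_-=A_+$. Part 1 of Theorem 3 concerns inherited energy, and it leaves open whether sampling noise alone can keep the risk small when $\gamma\le2$.

## A Proof of Theorem 1

We state four lemmas, deduce the theorem, and then prove the lemmas. Unless indicated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $w$. Write $g_\ell=\lambda_\ell'/\lambda_\ell$.

**Lemma A.1** (Responses). *For $\beta>0$:*

*(a) $\lambda_\ell\in(0,1]$ strictly decreases in $\ell$, $g_\ell\ge0$ strictly increases in $\ell$, and $\beta g_\ell\le\ell$. For fixed $\ell$, both $\beta(1-\lambda_\ell)$ and $\beta^2g_\ell$ tend to $\mu_\ell/2$ as $\beta\to\infty$.*

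*(b) $\lambda_j/\lambda_\ell\ge1+(\mu_\ell-\mu_j)/(2\beta)$ for $j\le\ell$.*

*(c) $\beta^2g_\ell\lesssim\mu_\ell$, $\ 1-\lambda_\ell\le-\ln\lambda_\ell\lesssim\mu_\ell/\beta$, and $\beta\lambda_\ell'\lesssim1$. If $1\le\ell\le\beta$, then $\beta^2g_\ell\gtrsim\mu_\ell$.*

For a spectrum $v$, put $\Lambda_i(\beta)=\sum_\ell v_\ell\lambda_\ell^i$ for $i=1,2$. The optimal gain is $\bar c=\Lambda_1/\Lambda_2\ge1$. Define

$$J_v(\beta)=\frac{\beta^3}{\Lambda_2}\sum_{j<\ell}v_jv_\ell\lambda_j\lambda_\ell(\lambda_j-\lambda_\ell)(g_\ell-g_j). \tag{A.1}$$

Every summand is nonnegative.

**Lemma A.2** (Balance identity). *Suppose $\Lambda_2(1)\ge\alpha>0$. The following hold with constants that may also depend on $\alpha$.*

*(a) The flow (2) exists for all time, $\beta$ is nondecreasing, $1-e^{-\alpha t}\le c(t)\le1/\alpha$, and $\int_0^\infty|\dot c|\le3/\alpha$. For $t_0<T$, the value $c(T)$ is an average of $c(t_0)$ and the values $\bar c(\beta(t))$, $t\in[t_0,T]$. The weight on $c(t_0)$ is at most $e^{-\alpha(T-t_0)}$.*

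*(b) We have*
$$\beta(T)^3=\frac6d\int_0^Tc(t)J_v(\beta(t))\,dt+O(\beta(T)^2). \tag{A.2}$$
*Consequently,*
$$\int_{\min(1,T)}^TJ_v(\beta(t))\,dt\ \lesssim\ \beta(T)^3\ \lesssim\ 1+T\max_{[1,\beta(T)]}J_v. \tag{A.3}$$

*(c) For $\beta\ge1$, $J_v\lesssim\beta^2(1-\Lambda_1)$. If $v_k\ge w_k/2$, then also*
$$J_v(\beta)\gtrsim v_{k'}+\sum_{\ell>k,\ \mu_\ell\le\beta}v_\ell\mu_\ell^2.$$

Whenever $v_k\ge w_k/2$, we take $\alpha=w_k\lambda_k(1)^2/2$.

For $\eta\ge0$, let $\mathcal W_\eta$ consist of the spectra $v$ with the same support as $w$, with $v_k\ge w_k$, and with

$$\frac{v_\ell}{v_{k'}}\le\frac{w_\ell}{w_{k'}}\Big(1+\frac{\eta(\mu_\ell-\mu_{k'})}2\Big)^{-2}\qquad(\ell\ge k').$$

These classes decrease with $\eta$. Put $\omega=v_{k'}/v_k$, so that $\omega\asymp v_{k'}$ on $\mathcal W_0$. For $v\in\mathcal W_\eta$ and $\ell\ge k'$, the definition gives

$$v_\ell\lesssim\omega w_\ell,\qquad v_\ell\mu_\ell^2\lesssim(\mathbf 1_{\ell=k'}+\eta^{-2})\,\omega w_\ell. \tag{A.4}$$

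**Lemma A.3** (One generation). *Train on $v\in\mathcal W_\eta$ for time $T$, ending at $(\beta,c)$, and put $x=\omega T$.*

*(a) $x\lesssim\beta^3\lesssim1+x\min\{\beta^2,1+\eta^{-2}\}$. In particular, $\beta\lesssim1+x$.*

*(b) Uniformly on $\mathcal W_0$, if $x\to\infty$, then $\beta\to\infty$, $c\to1$, and the clean risk tends to $0$.*

*(c) Uniformly on $\mathcal W_0$, if $x\to0$ and $T\to\infty$, then $(\beta,c)\to(\beta_*,1/\lambda_k(\beta_*))$ and the clean risk tends to $R_*$.*

*(d) For fixed $\eta>0$, uniformly on $\mathcal W_\eta$ as $x\to\infty$,*
$$\beta^3\sim\frac3{2d}V(v)T,\qquad 2\beta(c-1)=\sum_\ell v_\ell\mu_\ell+o(1).$$

Along the recursion, write

$$s_r=\sum_{j\le r}\frac1{\beta_j},\qquad \omega_r=\frac{w^{(r)}_{k'}}{w^{(r)}_k},\qquad x_r=\omega_{r-1}T_r,\qquad h(\beta)=2\ln\frac{\lambda_k(\beta)}{\lambda_{k'}(\beta)}.$$

By Lemma A.1(a), $\beta h(\beta)\to\Delta$. Hence $h_0\le\beta h(\beta)\le h_1$ on $[1,\infty)$ for positive constants $h_0,h_1$.

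**Lemma A.4** (Population recursion). *For every schedule:*

*(a) $w^{(r)}\in\mathcal W_{s_r}$ and $\omega_r=\omega_{r-1}e^{-h(\beta_r)}$. Thus $e^{-h_1s_r}\le\omega_r/\omega_0\le e^{-h_0s_r}$ and*
$$x_{r+1}=x_r\,(T_{r+1}/T_r)\,e^{-h(\beta_r)}. \tag{A.5}$$

*(b) There is an integrable function $W\ge0$ on $(0,\infty)$, independent of the schedule, such that*
$$\min(1,x_r)^{1/3}\,T_r^{-1/3}\le\int_{s_{r-1}}^{s_r}W.$$

*(c) $\Phi$ is strictly increasing and $\mathcal C<\infty$. Fix $\bar s<\infty$. As $\inf_jT_j\to\infty$, uniformly over schedules and indices $r$ with $s_{r-1}\le\bar s$,*
$$R_r\to0,\qquad \|w^{(r)}-w[s_r]\|_1\to0,\qquad \sigma_r-\Phi(s_r)\to0.$$

### A.1 Proof of the theorem

**Step 1: summability is necessary.** Lemma A.4(c) gives $0<\mathcal C<\infty$. At a given $\beta$, the clean risk minimized over $c$ is positive and continuous in $\beta$, because $\lambda_k\ne\lambda_{k'}$. So $R_r\to0$ forces $\beta_r\to\infty$. Lemma A.3(a) then gives $x_r\to\infty$, and Lemma A.4(b) gives $\sigma_\infty<\infty$.

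**Step 2: below capacity.** Choose $\bar s$ with $\Phi(\bar s)>\mathcal C-\delta/2$. If $j$ is the first index with $s_j>\bar s$, Lemma A.4(c) gives $\sigma_j>\mathcal C-\delta$ once $T_*$ is large. Therefore $\sigma_r\le\mathcal C-\delta$ implies $s_r\le\bar s$. The first claims of part 1 follow from Lemma A.4(c) and the uniform continuity of $\sigma\mapsto w[\Phi^{-1}(\sigma)]$ on $[0,\Phi(\bar s)]$.

If $\sigma_\infty\le\mathcal C-\delta$, then $\inf_r\omega_r>0$ and $T_r\to\infty$. Thus $x_r\to\infty$ and $R_r\to0$.

**Step 3: above capacity.** By Lemma A.3(c), there are $\xi,\vartheta\in(0,1)$ and $T_0$ such that

$$x_r<\xi\ \text{ and }\ T_r>T_0\quad\Longrightarrow\quad |R_r-R_*|\le\delta\ \text{ and }\ qe^{-h(\beta_r)}\le\vartheta. \tag{A.6}$$

Call generation $r$ *starved* if the left side holds. Enlarge $\bar s$ so that $\xi^{-1/3}\int_{\bar s}^\infty W\le\delta/4$, and then take $T_*>T_0$ large.

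By Lemma A.4(c), the indices with $s_{r-1}\le\bar s$ contribute at most $\mathcal C+\delta/4$ to $\sum T_r^{-1/3}$. By Lemma A.4(b), the remaining indices that are not starved contribute at most $\delta/4$. Hence

$$\sum_{r\text{ not starved}}T_r^{-1/3}\le\mathcal C+\delta/2, \tag{A.7}$$

which proves part 2.

If $\sigma_r\ge\mathcal C+\delta$, some $j\le r$ is starved. Under the growth condition of part 3, (A.5) and (A.6) show that the successor of a starved generation is starved. So $r$ is starved, which proves part 3. □

*Proof of Corollary 4.1.* Part 1 follows from parts 1 and 3 of the theorem with $q=1$ and $\delta\downarrow0$.

For part 2, Step 1 and the bound $\beta_r\lesssim1+T_r$ show that $R_r\le\epsilon$ forces $T_r$ to be arbitrarily large when $\epsilon$ is small. Apply part 2 of the theorem with a tolerance below $\min(\delta,R_*/2)$, setting $T_r=T_*$ for $r>N$. It gives $\sigma_N\le\mathcal C+\delta$. The lower bound now follows from Hölder's inequality, $N^4\le\sigma_N^3\sum_{r\le N}T_r$. For the upper bound, take $T_r=N^3/(\mathcal C-\delta)^3$ and use part 1 of the theorem with tolerance $\min(\delta,\epsilon)$. □

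### A.2 Proofs of the supporting lemmas

*Proof of Lemma A.1.* Let $a_n=I_{n/2}/I_{n/2-1}$, so that $\lambda_\ell=\prod_{i<\ell}a_{d+2i}$. We use the following classical facts for $n\ge2$ (Amos, 1974; also Lemma C.1 and (C.64) of Anonymous, 2026):

$$0<a_n<1,\qquad 0<a_n'=1-\frac{n-1}\beta a_n-a_n^2\le\frac{a_n}\beta,$$

and both $\beta(1-a_n)$ and $\beta^2a_n'$ tend to $(n-1)/2$. Since $\mu_{i+1}-\mu_i=d+2i-1$, these give (a). Positivity of $a_n'$ gives $(n-1)/\beta<a_n^{-1}-a_n\le2(a_n^{-1}-1)$. Multiplying the resulting lower bounds on $a_n^{-1}$ proves (b).

By Bessel's equation, $y=Z\lambda_\ell$ solves $y''+(d-1)y'/\beta=(1+\mu_\ell/\beta^2)y$. The function $Z$ solves the same equation with $\mu_0=0$. Hence $(\beta^{d-1}Z^2\lambda_\ell')'=\mu_\ell\beta^{d-3}Z^2\lambda_\ell$. For $\ell\ge1$, integration from $0$ yields

$$\frac{\beta^2g_\ell(\beta)}{\mu_\ell}=\int_0^\beta\Big(\frac t\beta\Big)^{d-3}\frac{Z(t)^2}{Z(\beta)^2}\,\frac{\lambda_\ell(t)}{\lambda_\ell(\beta)}\,dt.$$

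The last ratio decreases in $\ell$ because $g_\ell$ increases in $\ell$. So $\beta^2g_\ell/\mu_\ell\le\beta^2g_1/\mu_1\lesssim1$. Integrating $g_\ell$ over $[\beta,\infty)$ bounds $-\ln\lambda_\ell$. By (b) with $j=0$, we also get $\beta\lambda_\ell'\lesssim(\mu_\ell/\beta)/(1+\mu_\ell/2\beta)\le2$.

For the lower bound, restrict the integral to $[\beta-\frac12,\beta]$. There $t/\beta\ge1/2$ and $Z(t)/Z(\beta)\ge e^{-1/2}$, while $\lambda_\ell(t)/\lambda_\ell(\beta)\ge(t/\beta)^\ell\ge1/2$. □

*Proof of Lemma A.2.* The functions $\Lambda_i$ are smooth because $\mathcal K_\beta$ is smooth in operator norm. Put $\Xi=\Lambda_1'-c\Lambda_2'/2$ and $\bar g=\Lambda_2'/(2\Lambda_2)$. The flow reads

$$\dot c=\Lambda_2(\bar c-c),\qquad \dot\beta=\frac{2\beta c}d\,\Xi.$$

In particular $c\ge0$. Symmetrizing the double sum $\Lambda_1'\Lambda_2-\Lambda_1\Lambda_2'/2$ produces the sum in (A.1). Substituting $c=\bar c-\dot c/\Lambda_2$ therefore gives

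$$\Xi=\beta^{-3}J_v+\bar g\,\dot c. \tag{A.8}$$

Differentiating the definition of $\Xi$ and using (A.8),

$$\dot\Xi=\Big(\frac{2\beta c}d\partial_\beta\Xi-\Lambda_2\Big)\Xi+\Lambda_2\beta^{-3}J_v.$$

The initial value and the forcing term are nonnegative. Thus $\Xi\ge0$ and $\beta$ is nondecreasing.

It follows that $\Lambda_2\ge\alpha$ and $1\le\bar c\le1/\alpha$ along the flow. Variation of constants gives the averaging statement and the bounds on $c$. Also $\dot\beta\lesssim\beta\Lambda_1'\lesssim1$, so the flow is global.

Both $\Lambda_i$ are nondecreasing with values in $[\alpha,1]$, so $\int_1^\infty|\bar c'|\le2/\alpha$. Almost everywhere,

$$\frac d{dt}|c-\bar c|\le-|\dot c|+|\bar c'|\dot\beta.$$

Integration gives $\int|\dot c|\le3/\alpha$, completing (a).

By (A.8), $\frac d{dt}\beta^3=\frac{6c}d(J_v+\beta^3\bar g\dot c)$. Lemma A.1(c) gives $\beta\bar g\lesssim1$. The second term therefore integrates to $O(\beta(T)^2)$, proving (A.2). The bounds on $c$ then give (A.3).

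For (c), the upper bound follows from $\beta\lambda_\ell'\lesssim1$ and

$$\lambda_j\lambda_\ell(\lambda_j-\lambda_\ell)(g_\ell-g_j)\le(1-\lambda_\ell)\lambda_\ell'. \tag{A.9}$$

For the lower bound, keep the terms with $j=k$. For fixed $\ell>k$, the function $\beta^3\lambda_k\lambda_\ell(\lambda_k-\lambda_\ell)(g_\ell-g_k)$ is continuous and positive with a positive limit. It is thus bounded below on $[1,\infty)$. This handles $k'$ and any finite set of degrees. For large $\ell$ with $\mu_\ell\le\beta$, Lemma A.1 gives $\lambda_\ell\gtrsim1$, $\lambda_k-\lambda_\ell\gtrsim\mu_\ell/\beta$ and $g_\ell-g_k\gtrsim\mu_\ell/\beta^2$. □

*Proof of Lemma A.3.* **(a)** The lower bound follows from (A.3), $J_v\gtrsim\omega$ and $\beta\ge1$. For the upper bound, Lemma A.1(c) gives $\beta^3(1-\lambda_\ell)\lambda_\ell'\lesssim\min(\beta^2,\mu_\ell^2)$. Only upper indices $\ell\ge k'$ contribute to (A.1). By (A.4) and (A.9),

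$$J_v(\beta)\lesssim\omega\min\{\beta^2,1+\eta^{-2}\}. \tag{A.10}$$

Now apply (A.3).

**(b)** Since $\omega\lesssim1$, we have $T\to\infty$. By (a), $\beta(t)\to\infty$ uniformly for $t\ge T/2$. By (A.4) and dominated convergence, $\Lambda_1,\Lambda_2\to1$ as $\beta\to\infty$, uniformly on $\mathcal W_0$. The averaging statement gives $c\to1$. The risk $\sum_\ell w_\ell(1-c\lambda_\ell)^2$ then tends to zero by dominated convergence.

**(c)** Here $\omega\to0$, and $\beta(t)$ is bounded on $[0,T]$ by (a). Let $\bar L$ be the loss at gain $\bar c$. Comparison with the gain $1/\lambda_k$ gives $\bar L\le(1-v_k)/2\lesssim\omega$. Also

$$\dot L\le-\dot c^2=-2\Lambda_2(L-\bar L)\le-2\alpha(L-\bar L).$$

Thus $L(T)\to0$, and so $c\lambda_k(\beta)\to1$.

On the bounded range of $\beta$, we have $J_v=O(\omega)$ and $\bar g=g_k+O(\omega)$. By (A.8),

$$\dot\beta=\frac{2\beta g_k(\beta)}d\,c\dot c+O\big(\omega(1+|\dot c|)\big).$$

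If $k=0$, integration gives $\beta=1+O(x+\omega)$. If $k\ge1$, it gives

$$d\int_1^\beta\frac{dt}{tg_k(t)}=c^2+O(x+\omega).$$

Every limit point of $\beta$ then solves (4). In both cases $\beta\to\beta_*$, and the risk converges by continuity.

**(d)** We have $V(v)=\sum_{j<\ell}v_jv_\ell(\mu_\ell-\mu_j)^2\gtrsim\omega$. In (A.1), the coefficient of $v_jv_\ell$ is $O(\mu_\ell^2)$. For fixed $j,\ell$, it tends to $(\mu_\ell-\mu_j)^2/4$ uniformly in $v$. After division by $\omega$, (A.4) supplies a summable majorant. Therefore $J_v(\beta)\sim V(v)/4$ as $\beta\to\infty$, uniformly on $\mathcal W_\eta$.

Fix $\epsilon\in(0,1)$. By (b), $cJ_v\sim V(v)/4$ uniformly on $[\epsilon T,T]$. By (A.10), the interval $[0,\epsilon T]$ contributes $O_\eta(\epsilon V(v)T)$ to (A.2). Letting $\epsilon\downarrow0$ proves the first formula.

The same domination gives

$$2\beta(\bar c-1)=\frac1{\Lambda_2}\sum_\ell v_\ell\lambda_\ell\,2\beta(1-\lambda_\ell)=\sum_\ell v_\ell\mu_\ell+o(1).$$

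Apply the averaging statement on $[(1-\epsilon)T,T]$. On this interval $1\le\beta(T)/\beta(t)\le(1-\epsilon)^{-1/3}+o(1)$, and $\beta(T)e^{-\alpha\epsilon T}\to0$. Letting $\epsilon\downarrow0$ proves the second formula. □

*Proof of Lemma A.4.* **(a)** The gain is positive and cancels in the normalization. Hence $w^{(r)}_\ell\propto w_\ell\prod_{j\le r}\lambda_\ell(\beta_j)^2$. Degree $k$ has the largest multiplier on the support, so $w_k^{(r)}\ge w_k$. Lemma A.1(b) and the inequality $\prod(1+t_j)\ge1+\sum t_j$ for $t_j\ge0$ give $w^{(r)}\in\mathcal W_{s_r}$. The formula for $\omega_r$ is immediate.

**(b)** Since $\min(\beta_r,1/s_{r-1})\le2/s_r$, Lemma A.3(a) gives $\beta_r^3\lesssim\max(1,x_r)(1+s_r^{-2})$. Using $s_r-s_{r-1}=1/\beta_r\le1$,

$$\frac{\min(1,x_r)}{T_r}=\frac{\omega_{r-1}}{\max(1,x_r)}\lesssim e^{-h_0s_r}(1+s_r^{-2})(s_r-s_{r-1})^3.$$

Take $W$ to be a large multiple of the decreasing integrable function $(1+s^{-2/3})e^{-h_0s/3}$.

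**(c)** Since $e^t\ge(1+t/2)^2$ for $t\ge0$, we have $w[s]\in\mathcal W_s$. By (A.4), $0<V(w[s])\lesssim(1+s^{-2})e^{-\Delta s}$. Thus $\Phi'$ is positive, continuous and integrable on $(0,\infty)$.

Suppose $s_{r-1}\le\bar s$. By (a), $x_j\to\infty$ uniformly for $j\le r$, so $\beta_j\to\infty$ and $R_j\to0$. For fixed $\ell$, Lemma A.1(a) gives

$$-2\sum_{i\le j}\ln\lambda_\ell(\beta_i)=\mu_\ell s_j+o(1).$$

Dominated convergence yields $\|w^{(j)}-w[s_j]\|_1\to0$.

Fix $\eta>0$. If $s_{j-1}\ge\eta$, (A.4) also yields $V(w^{(j-1)})\sim V(w[s_{j-1}])$. Lemma A.3(d) then gives, uniformly in these $j$,

$$T_j^{-1/3}\sim\Phi'(s_{j-1})/\beta_j\sim\Phi(s_j)-\Phi(s_{j-1}).$$

The other indices have $s_j\le2\eta$ once $\inf_iT_i$ is large. They contribute at most $\int_0^{2\eta}W$ to $\sigma_r$ and at most $\Phi(2\eta)$ to $\Phi(s_r)$. Let $\eta\downarrow0$. □

## B Proof of Theorem 2

We first show that $x_r$ tends to zero or to infinity. We then compute the critical rates and locate the phases in $A$.

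**Step 1: dichotomy.** Suppose $x_r\le X$ infinitely often for some finite $X$. By Lemma A.3(a), there is $\kappa>0$ such that $x_r\le X$ implies $h(\beta_r)\ge2\kappa$. Since $T_{r+1}/T_r\to1$, (A.5) gives $x_{r+1}\le e^{-\kappa}x_r$ at every sufficiently large such index. By induction $x_r\to0$. Lemma A.3(c) and $\omega_r/\omega_{r-1}=e^{-h(\beta_r)}$ now give collapse.

Otherwise $x_r\to\infty$, so $R_r\to0$. Theorem 1 forces $\gamma>3$, which proves part 1. If $s_\infty<\infty$, Lemma A.4(a) gives retention.

**Step 2: the critical phase.** Suppose $x_r\to\infty$ and $s_\infty=\infty$. Then $\omega_r\to0$. By (A.4) with $\eta=s_r$,

$$V(w^{(r)})\sim\Delta^2\omega_r,\qquad \sum_\ell w^{(r)}_\ell\mu_\ell\to\mu_k.$$

Lemma A.3(d) with $\eta=1$ gives $\beta_r\sim\kappa_0(\omega_{r-1}T_r)^{1/3}$, where $\kappa_0^3=3\Delta^2/(2d)$. Therefore

$$\omega_{r-1}^{1/3}-\omega_r^{1/3}=\omega_{r-1}^{1/3}\big(1-e^{-h(\beta_r)/3}\big)\sim\frac{\Delta}{3\kappa_0}T_r^{-1/3}. \tag{B.1}$$

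Summing the tail gives

$$\omega_{r-1}^{1/3}\sim\frac{\Delta r}{\kappa_0(\gamma-3)}T_r^{-1/3}.$$

Hence $p_r\asymp r^{3-\gamma}$, with constants depending also on $A$ and $\gamma$, and $\beta_r\sim\Delta r/(\gamma-3)$.

Lemma A.3(d) also gives $2\beta_r(1-c_r\lambda_\ell(\beta_r))\to\mu_\ell-\mu_k$. For large $r$, this quantity is $O(1+\mu_\ell)$ by Lemma A.1(c). Dominated convergence proves part 3.

**Step 3: all phases occur.** Fix $\gamma>3$. The vector field (2) is continuous in $v\in\ell^1$, so each $\omega_r$ is continuous in $A$.

The equality in (B.1) holds for every schedule. Together with $h(\beta)\le h_1/\beta$ and $\beta_r^3\gtrsim x_r$, it gives $\omega_{r-1}^{1/3}-\omega_r^{1/3}\le C_0T_r^{-1/3}$ for a constant $C_0$. Retention therefore holds exactly when

$$\omega_r^{1/3}>C_0\sum_{j>r}T_j^{-1/3}\quad\text{for some }r\ge0.$$

This condition is open in $A$. It holds with $r=0$ when $A$ is large.

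Fix $q\in(1,q_*)$ and constants as in (A.6). Choose $r_0$ with $(1+1/r_0)^\gamma\le q$. By (A.5) and (A.6), collapse holds exactly when some generation $r\ge r_0$ is starved. This condition is also open in $A$.

Let $r_1$ be the first index $r\ge r_0$ with $T_r>T_0$. Then $T_{r_1}\le\max(Ar_0^\gamma,2^\gamma T_0)$. If collapse fails, Lemma A.4(b) gives

$$\frac{3r_1}{\gamma-3}\,T_{r_1}^{-1/3}\le\sum_{r\ge r_1}T_r^{-1/3}\le\xi^{-1/3}\int_0^\infty W. \tag{B.2}$$

As $A\downarrow0$, the index $r_1$ diverges while $T_{r_1}$ stays bounded. So collapse holds for small $A$.

Let $A_-$ be the infimum of the amplitudes without collapse, and $A_+$ the supremum of those without retention. The collapse and retention sets are disjoint and open. Hence $0<A_-\le A_+<\infty$, and neither endpoint lies in either set. Both are critical.

**Step 4: location of the transition.** Restrict to $3<\gamma\le4$, so that one $r_0$ works throughout. Fix $\delta\in(0,\mathcal C)$, and enlarge $T_*$ in Theorem 1 so that $r_0T_*^{-1/3}\le\delta$. Here $\sigma_\infty=A^{-1/3}\zeta(\gamma/3)$, and $\zeta(\gamma/3)\sim3/(\gamma-3)$.

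If $\sigma_\infty\le\mathcal C-\delta$ and $\gamma$ is close to $3$, then $A\ge T_*$ and Theorem 1 gives retention. If $\sigma_\infty\ge\mathcal C+2\delta$ and $A\ge T_*$, then (A.7) produces a starved index $r\ge r_0$, so collapse holds. For $\gamma$ close to $3$, (B.2) fails for all $A<T_*$, so these amplitudes also collapse. Thus, for $\gamma$ close to $3$,

$$\Big(\frac{\zeta(\gamma/3)}{\mathcal C+2\delta}\Big)^3\le A_-\le A_+\le\Big(\frac{\zeta(\gamma/3)}{\mathcal C-\delta}\Big)^3.$$

Letting $\gamma\downarrow3$ and then $\delta\downarrow0$ completes part 2. □

## C Proof of Theorem 3

Three lemmas describe one finite-seed generation. Fix $\beta\ge1$ and $m\ge2$, and put $D=d-1$ and $b=m^{2/D}$. For seeds $z_1,\dots,z_m$, define

$$\pi_i(x)=\frac{e^{\beta x^\top z_i}}{\sum_je^{\beta x^\top z_j}},\qquad \widehat{\mathcal K}f=\sum_i\pi_if(z_i).$$

Write $u_i=1-x^\top z_i$ and $\chi(u)=m\,\mathbb E[\pi_1\mid u_1=u]$. The mean operator $\mathbb E\widehat{\mathcal K}$ has the probability kernel $\chi(1-x^\top z)$. Its eigenvalues are $\widehat\lambda_\ell=\mathbb E\sum_i\pi_iG_\ell(1-u_i)$.

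Let $f$ be isotropic with spectrum $v$. Put $\mathcal E=\mathbb E\|\widehat{\mathcal K}f\|^2$, and let $v^+$ be the spectrum of $\widehat{\mathcal K}f/\sqrt{\mathcal E}$. Constants in the next three lemmas depend only on $d$, except that $\kappa_\ell$ also depends on $\ell$.

**Lemma C.1** (Energy transfer). *We have $0<\mathcal E\le1$ and $\mathcal Ev_j^+=\sum_\ell M_{j\ell}v_\ell$, where*
$$M_{j\ell}=N_\ell^{-1}\sum_a\mathbb E\|\Pi_j\widehat{\mathcal K}Y_{\ell a}\|^2.$$
*Moreover, $M_{\ell\ell}\ge\widehat\lambda_\ell^2$, $M_{00}=1$, and $M_{0\ell}>0$ for all $\ell$.*

**Lemma C.2** (Unavoidable losses). *Let $y=\min(\beta,b)$.*

*(a) For each $\ell\ge1$, $|\widehat\lambda_\ell|\le1-\kappa_\ell/y$ with $\kappa_\ell>0$.*

*(b) For $1\le t\le\beta$, $\ t^2\sum_\ell v_\ell(1-\lambda_\ell(t))\lesssim\beta^3(1-\mathcal E)/y$.*

**Lemma C.3** (Sharp attention). *Suppose $\beta\ge b$. There are constants $C_1,\kappa_1>0$ such that:*

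*(a) $\widehat\lambda_\ell^2\ge1-C_1\mu_\ell/b$ for all $\ell$.*

*(b) $M_{n-1,1}+M_{n+1,1}\gtrsim n^db^{-(d+3)/2}$ for $1\le n\le\sqrt{\kappa_1b}$.*

*(c) $\sum_\ell v_\ell^+(1-\lambda_\ell(t))\lesssim\mathcal E^{-1}\sqrt{b/t}$ for $t\ge1$.*

### C.1 Proof of the theorem

A subscript $r$ marks the quantities of generation $r$. The seeds of different generations are independent, so

$$\widehat p_r=p_0\prod_{j\le r}\frac{\widehat\lambda_{k',j}^2}{\mathcal E_j}. \tag{C.1}$$

**Part 1.** Lemma C.1 gives $w_0^{(1)}>0$ and $w_0^{(r)}\ge w_0^{(r-1)}/\mathcal E_r$. Since $w_0^{(r)}\le1$, it follows that

$$\prod_r\mathcal E_r>0,\qquad\sum_r(1-\mathcal E_r)<\infty.$$

Suppose $\widehat p_r\not\to0$. By (C.1) and Lemma C.2(a), $\sum_r1/y_r<\infty$. In particular, $y_r\to\infty$.

For $r\ge2$, Lemma A.2 applies with the fixed constant $\alpha=w_0^{(1)}$. Combining (A.3), Lemma A.2(c) and Lemma C.2(b) gives

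$$\beta_r^3\lesssim_\alpha1+T_r\beta_r^3(1-\mathcal E_r)/y_r.$$

Since $\beta_r\ge y_r\to\infty$, we obtain $1/T_r\lesssim_\alpha(1-\mathcal E_r)/y_r$ for large $r$. By Cauchy–Schwarz, $\sum_rT_r^{-1/2}<\infty$. This proves part 1.

**Part 2, Step 1: the seed lengths.** Fix $1<a<\gamma/2$ and a large constant $B$. Implicit constants may now depend on $a$, but not on $B$.

Divide the generations into consecutive blocks $H=1,2,\dots$. Identify block $H$ with the $2^H-1$ vertices of a complete binary tree with depths $0,\dots,H-1$. List these vertices depth first, each before its descendants. If generation $r$ has depth $i$ in block $H$, set

$$m_r=\big\lceil(BH^22^{ai})^{D/2}\big\rceil.$$

Then $BH^22^{ai}\le b_r\le4BH^22^{ai}$ and $r\ge2^{H-1}$. This gives $m_r=O(r^{\gamma D/4})$ for fixed $B$. A vertex has at most $2^n$ descendants $n$ levels below it, and $a>1$. Hence

$$\sum_{j\text{ in the subtree of }r}\frac1{b_j}\lesssim\frac1{b_r},\qquad \sum_{j\ge1}\frac1{b_j}\lesssim\frac1B,\qquad b_{r+1}\le2^{a+4}b_r. \tag{C.2}$$

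We prove $\beta_r\ge b_r$ by induction. For $r=1$, it follows from Lemma A.3(a) when $A_0$ is large. Assume it holds through generation $r$, and let $H$ be the block of $r$.

**Step 2: the original spectrum persists.** For $0\le j\le j'\le r$, Lemmas C.1 and C.3(a) give

$$w_\ell^{(j')}\ge w_\ell^{(j)}\Big(1-C_1\mu_\ell\sum_{i=j+1}^{j'}\frac1{b_i}\Big). \tag{C.3}$$

By (C.1), the bound with $j=0$ and $\ell=k'$ also holds for $\widehat p_{j'}$. For $j\le r$, it follows that

$$\|w^{(j)}-w\|_1=2\sum_\ell(w_\ell-w_\ell^{(j)})_+\lesssim\sum_\ell w_\ell\min(1,\mu_\ell/B).$$

Choose $B$, independently of $r$, so that this distance is at most $\delta$, $\widehat p_j\ge(1-\delta)p_0$, and $w^{(j)}_\ell\ge w_\ell/2$ for $\ell\in\{k,k'\}$. Note that $1\in\{k,k'\}$, since $w_1>0$.

**Step 3: energy is available at every scale.** Let $j$ lie on the path from the root of block $H$ to $r$, inclusive. All generations $j+1,\dots,r$ belong to the subtree of $j$.

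Apply Lemma C.3(b) at generation $j$, and then (C.2) and (C.3). For a small constant $\kappa_2>0$, we obtain

$$w^{(r)}_{n-1}+w^{(r)}_{n+1}\gtrsim n^db_j^{-(d+3)/2}\qquad\big(1\le n\le\sqrt{\kappa_2b_j}\big).$$

Take $\kappa_2$ small enough that $\mu_{n+1}\le b_j$ on this range. For large $B$, the upper half of the range contains $\asymp\sqrt{b_j}$ integers, all exceeding $k+1$. Lemma A.2(c) therefore gives

$$J_{w^{(r)}}(\beta)\gtrsim b_j^{1/2}\,b_j^{(d+4)/2}\,b_j^{-(d+3)/2}=b_j\qquad(\beta\ge b_j). \tag{C.4}$$

It also gives $J_{w^{(r)}}\gtrsim1$ on $[1,\infty)$.

**Step 4: training generation $r+1$.** If $J_{w^{(r)}}\ge J_0$ on $[y_1,y_2]$, then (A.3) shows that the flow spends time $O(y_2^3/J_0)$ in this interval after $t=1$.

Reaching the scale of the root thus takes time $O((BH^2)^3)$. Consecutive scales on the path have bounded ratio. By (C.4), passing from each $b_j$ to the next takes time $O(b_j^2)$. Passing from $b_r$ to $2^{a+4}Hb_r$ takes time $O(H^3b_r^2)$. The total is

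$$O(B^3H^74^{aH}).$$

Because $r\ge2^{H-1}$ and $2a<\gamma$, this is at most $T_{r+1}/2$ for a large $A_0$ independent of $r$. Hence

$$\beta_{r+1}(t)\ge2^{a+4}Hb_r\ge b_{r+1}\qquad(T_{r+1}/2\le t\le T_{r+1}). \tag{C.5}$$

This closes the induction, so the conclusions of Step 2 hold at all generations.

**Step 5: the risk vanishes.** We have $\mathcal E_r\ge\widehat\lambda_{1,r}^2w_1^{(r-1)}\gtrsim1$. On the interval in (C.5), Lemma C.3(c) gives

$$0\le\bar c-1\le(1-\Lambda_1)/\alpha\lesssim H^{-1/2}.$$

The averaging statement of Lemma A.2(a) yields $c_{r+1}\to1$. Since also $\beta_{r+1}\to\infty$, dominated convergence gives $R_{r+1}\to0$. □

### C.2 Proofs of the supporting lemmas

For a fixed query $x$, the variables $u_i$ are independent, with density proportional to $(u(2-u))^{D/2-1}$ on $[0,2]$. Consequently,

$$\Pr(u_i\le t)\asymp t^{D/2}\quad(0\le t\le2),\qquad \mathbb Ee^{-tu_i}\asymp t^{-D/2}\quad(t\ge\tfrac12). \tag{C.6}$$

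We record two consequences. First, $U=\min_{i\ge2}u_i$ satisfies $\Pr(bU>t)\le e^{-\kappa t^{D/2}}$ for a constant $\kappa>0$. Each moment of $bU$ is therefore bounded uniformly in $m$.

Second, fix any subset $\mathcal I$ of the seeds. The probability that $u_i<1/b$ is at most $1/2$ and is $O(1/m)$. So the event $\min_{i\in\mathcal I}u_i\ge1/b$ has probability bounded below. By (C.6) and Markov's inequality, this remains true if we also require $\sum_{i\in\mathcal I}e^{-bu_i}\le C$ for a large constant $C$. Thus, for $\beta\ge b$,

$$\Pr\Big(\sum_{i\in\mathcal I}e^{-\beta u_i}\le Ce^{1-\beta/b}\Big)\gtrsim1. \tag{C.7}$$

*Proof of Lemma C.1.* Condition on the seeds and expand $\|\Pi_j\sum_i\pi_if(z_i)\|^2$. The formulas for $\mathbb Ef(x)f(z)$ and $G_\ell$ in Section 3 give the transfer identity. The bound $\mathcal E\le1$ follows from $|\mathbb Ef(x)f(z)|\le1$ and $\sum_i\pi_i=1$.

Jensen's inequality gives $M_{\ell\ell}\ge\widehat\lambda_\ell^2$, and $\widehat{\mathcal K}1=1$ gives $M_{00}=1$. Finally, $\int\widehat{\mathcal K}Y\,d\nu$ is continuous in the seeds and equals $Y(z)$ when they all coincide at $z$. Hence $M_{0\ell}>0$, which also gives $\mathcal E>0$. □

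*Proof of Lemma C.2.* **(a)** The function $\chi$ is decreasing, is at most $m$, and satisfies $\chi(u)\ge e^{-\beta u}\chi(0)$. Since $\mathbb E\chi(u_1)=1$, (C.6) gives $\chi\lesssim y^{D/2}$.

The set of $z$ with $1-|G_\ell(x^\top z)|\le\epsilon$ has measure $O_\ell(\epsilon^{D/2})$. For $d=2$, this follows from $G_\ell(\cos\phi)=\cos\ell\phi$. For $d\ge3$, it holds because $|G_\ell|<1$ on $(-1,1)$ and $G_\ell'(\pm1)\ne0$. With $\epsilon=2\kappa_\ell/y$ and $\kappa_\ell$ small, the kernel $\chi$ gives this set mass at most $1/2$. This proves (a).

**(b)** Let $S(z,z')=\frac12\mathbb E(f(z)-f(z'))^2=1-\mathbb Ef(z)f(z')$. Put $\epsilon=y^{-1/2}/2$. Let $\bar S$ be the average of $S(z,\cdot)$ over the geodesic cap of radius $\epsilon$ about $z$. It does not depend on $z$. We bound the left side of (b) by $\bar S$, and then bound $\bar S$ by the lost energy.

The function $\sqrt S$ obeys the triangle inequality. If $\operatorname{dist}(z,z')\le\epsilon$, average an intermediate point over the cap of radius $\epsilon/2$ about their midpoint. This gives $S(z,z')\lesssim\bar S$. Subdividing a geodesic then gives $S(z,z')\lesssim(1+y\operatorname{dist}(z,z')^2)\bar S$ for all pairs.

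Under the kernel of $\mathcal K_t$, the mean of $S$ is $\sum_\ell v_\ell(1-\lambda_\ell(t))$. The mean squared distance is $O(1-\lambda_1(t))=O(1/t)$. Hence, for $t\le\beta$,

$$t^2\sum_\ell v_\ell(1-\lambda_\ell(t))\lesssim(t^2+yt)\bar S\lesssim\beta^2\bar S. \tag{C.8}$$

On the other hand, with $x\sim\nu$,

$$1-\mathcal E=m(m-1)\,\mathbb E[\pi_1(x)\pi_2(x)S(z_1,z_2)].$$

Restrict to $\operatorname{dist}(z_1,z_2)\le\epsilon$. Restrict further to queries within distance $\epsilon$ of their midpoint that satisfy $|x^\top(z_1-z_2)|\le1/\beta$. The last condition contains a slab of half-width $1/(\beta\epsilon)=4\epsilon y/\beta$ about the bisector. These queries therefore have measure $\gtrsim\epsilon^Dy/\beta$.

For such queries, $u_1,u_2\le1/y$ and $|u_1-u_2|\le1/\beta$. Thus

$$\min(\pi_1,\pi_2)\ge(1+e+e^{\beta/y}\Sigma)^{-1},\qquad\Sigma=\sum_{i\ge3}e^{-\beta u_i}.$$

We claim that $\mathbb E[\pi_1\pi_2\mid x,z_1,z_2]\gtrsim y^D/m^2$. If $\beta\le b$, this follows from Jensen's inequality, since $\mathbb E\Sigma\lesssim my^{-D/2}$ and $my^{-D/2}\ge1$. If $\beta>b$, it follows from (C.7), since $y^D=m^2$. Combining these bounds,

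$$1-\mathcal E\gtrsim m^2\cdot\frac{y^D}{m^2}\cdot\frac{\epsilon^Dy}\beta\cdot\epsilon^D\bar S\asymp\frac y\beta\,\bar S.$$

Together with (C.8), this proves (b). □

*Proof of Lemma C.3.* **(a)** The softmax mean $\sum_i\pi_iu_i$ is nonincreasing in $\beta$. At $\beta=b$, Jensen's inequality gives

$$\frac b2\sum_i\pi_iu_i\le\ln\sum_i\pi_ie^{bu_i/2}\le\ln\sum_ie^{-bu_i/2}+bU.$$

The expectation of the right side is bounded above by a constant, by (C.6) and the moment bound on $bU$. Thus $\mathbb E\sum_i\pi_iu_i\lesssim1/b$ for all $\beta\ge b$. Now use $1-G_\ell(1-u)\le\mu_\ell u/D$ and $\widehat\lambda_\ell^2\ge2\widehat\lambda_\ell-1$.

**(b)** Let $\Psi(x)=\beta^{-1}\ln\sum_ie^{\beta x^\top z_i}$ and $X=\nabla\Psi=\sum_i\pi_iz_i$. The functions $\sqrt d\,x_a$ form an orthonormal basis of degree one. Hence $M_{j1}=\mathbb E\|\Pi_jX\|^2$, with $\Pi_j$ applied coordinatewise.

Let $\nabla_{\mathbb S}$ denote the tangential gradient. The fields $\nabla_{\mathbb S}Y_{na}/\sqrt{\mu_n}$ are orthonormal. Their coordinates contain only degrees $n\pm1$, because $\nabla_{\mathbb S}Y=\nabla Y-nYx$ for a homogeneous harmonic $Y$ of degree $n$. Integration by parts gives $\langle X,\nabla_{\mathbb S}Y_{na}\rangle=\mu_n\langle\Psi,Y_{na}\rangle$. By Bessel's inequality,

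$$M_{n-1,1}+M_{n+1,1}\ge\mu_n\,\mathbb E\|\Pi_n\Psi\|^2. \tag{C.9}$$

Up to an additive constant, $\mathbb E[\Psi(x)\mid z_1]=\psi(u_1)$, where

$$\psi(u)=\frac1\beta\,\mathbb E\ln\Big(1+\frac{e^{-\beta u}}{\sum_{i\ge2}e^{-\beta u_i}}\Big)\ge0.$$

The random function $\Pi_n\Psi$ has mean zero. Its conditional expectations given the individual seeds are mutually orthogonal projections (Hoeffding, 1948). With the Funk–Hecke formula, this gives

$$\mathbb E\|\Pi_n\Psi\|^2\ge mN_n\big(\mathbb E[\psi(u_1)G_n(1-u_1)]\big)^2. \tag{C.10}$$

For $u\le1/(2b)$, (C.7) gives

$$\psi(u)\gtrsim\beta^{-1}\ln\big(1+e^{\beta/(2b)-1}/C\big)\gtrsim1/b.$$

Hence $\mathbb E\psi(u_1)\gtrsim1/(bm)$.

For an upper bound, note that $\beta^{-1}\ln(1+e^{\beta t})$ is nonincreasing in $\beta$ for every real $t$. Therefore

$$\psi(u)\le b^{-1}\mathbb E\ln(1+e^{b(U-u)})\le b^{-1}\mathbb E\big[(1+bU)e^{-b(u-U)_+}\big].$$

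Splitting the range of $u_1$ at the points $U+j/b$, $j\ge1$, and using (C.6) gives

$$\mathbb E[u_1e^{-b(u_1-U)_+}\mid U]\lesssim(U+1/b)^{1+D/2}.$$

The moment bounds on $bU$ now yield $\mathbb E[u_1\psi(u_1)]\lesssim1/(b^2m)$. If $n^2\le\kappa_1b$ with $\kappa_1$ small, then

$$\mathbb E[\psi(u_1)G_n(1-u_1)]\ge\mathbb E\psi(u_1)-\frac{\mu_n}D\,\mathbb E[u_1\psi(u_1)]\gtrsim\frac1{bm}.$$

Insert this into (C.10) and (C.9). Since $\mu_nN_n\asymp n^d$ and $b^2m=b^{(d+3)/2}$, we obtain (b).

**(c)** The tangential part of $z_i$ at $x$ has length $\sqrt{u_i(2-u_i)}$. Differentiating the softmax weights gives

$$\sum_i|\nabla_{\mathbb S}\pi_i|\le2\beta\sum_i\pi_i(1-\pi_i)\sqrt{u_i(2-u_i)}.$$

Since $|\chi'(u)|=m\beta\,\mathbb E[\pi_1(1-\pi_1)\mid u_1=u]$, it follows that

$$\mathbb E\sum_i|\nabla_{\mathbb S}\pi_i|\lesssim\int_0^2|\chi'(u)|\,u^{(D-1)/2}du.$$

We have $\int|\chi'|\le m$. By Fubini's theorem and (C.6), also $\int|\chi'|u^{D/2}\lesssim\mathbb E\chi(u_1)=1$. The inequality $u^{(D-1)/2}\le b^{-(D-1)/2}+\sqrt b\,u^{D/2}$ therefore bounds the last display by $O(\sqrt b)$.

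Use $|\mathbb Ef(z)f(z')|\le1$ and $\sum_i|\pi_i(x)-\pi_i(x')|\le2$, and integrate along a geodesic. This gives

$$\mathbb E\big(\widehat{\mathcal K}f(x)-\widehat{\mathcal K}f(x')\big)^2\le2\,\mathbb E\sum_i|\pi_i(x)-\pi_i(x')|\lesssim\sqrt b\,\operatorname{dist}(x,x').$$

Average $x'$ under the kernel of $\mathcal K_t$. The left side becomes $2\mathcal E\sum_\ell v_\ell^+(1-\lambda_\ell(t))$, and the mean distance is $O(t^{-1/2})$. This proves (c). □
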